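# Network-aware Recommender Systems with Few Opinion Ratings: Matching Residual Bounds over Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that trades engagement against polarization observes clicks, whereas polarization depends on opinions, which only occasional ratings reveal. Chandrasekaran, De Pasquale, Belgioioso and Dörfler proved that an online feedback optimization design reaches stationarity up to a floor set by several estimation errors. We study how small this floor can be made with $m$ ratings from each of $n$ users. We assume exponentially stable opinion dynamics, smooth clicking behaviours and steady-state cost, exact ratings, and a known probe whose expected response is uniformly monotone in the opinion. We give a recommender whose mean squared fixed-point residual is $O(n/m^2)$ after polynomially many time steps. For $n\gtrsim m^2\log m$, no adaptive randomized recommender improves this order in the worst case before time $\exp(cn/m^2)$. A restriction on time is necessary, because an exponentially long search attains $O(n/m^4)$. For Friedkin–Johnsen dynamics, two ratings per user suffice for any prescribed accuracy.

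## I. Introduction

Recommendations change the opinions of users, and these changes spread through the social network. A platform that wants to limit polarization must therefore regulate a dynamical system whose state it cannot see. Clicks are plentiful, but they depend on opinions through unknown functions. Explicit ratings reveal opinions, but users give few of them.

Chandrasekaran et al. [1] address this problem through *online feedback optimization* (OFO). They train neural networks on $m$ ratings per user and estimate the network sensitivity with a Kalman filter. Their main result [1, Thm. 2 and Cor. 1] bounds the mean squared fixed-point residual by a vanishing term plus a floor. The floor contains the dither variance, the filter variance, and the terms $\epsilon_x^2$ and $n^{3/2}\epsilon_g$, where $\epsilon_x,\epsilon_g$ are the errors of the neural networks. These errors are bounded through the resolution of the training set, and $m$ samples cannot cover $[-1,1]^n$ at a resolution finer than $m^{-1/n}$.

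Our goals are to understand i) how fast the floor can decrease with $m$, and ii) which part of it no design can avoid.

### Related Work

**Recommender systems.** The closest work is [1], whose model, cost and performance metric we keep. Later control-theoretic work includes the optimal control formulation [2] and the overview [3]. We know of no earlier lower bound on the residual in terms of the number of ratings.

**Online feedback optimization.** Perception-based controllers [4], [5] converge to a neighbourhood whose size depends on the error of a learned state estimator. Model-free controllers [6], [7] and zeroth-order methods for decision-dependent problems [8] handle non-convex costs, but observe the cost at every evaluation. Here each such observation would take one rating from every user. Personalized optimization [9] learns user costs from feedback, with the argument of those costs known to the algorithm.

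**Complexity of stationarity.** Our lower bound builds on the hidden chains of Carmon et al. [10]. The new ingredient is a chain whose links cannot be found from clicks and each cost $\Omega(n)$ ratings. Jin et al. [11] found a gap between polynomial and exponential query budgets in another model, where function values are adversarially perturbed.

### Contributions

Under Assumptions 1–3 below, we prove three results, summarized in Table I.

1. We give an OFO recommender with floor $O(n/m^2)$. The analysis includes click noise and opinion transients. It needs no Gaussian noise model, persistency of excitation or hypothesis on training errors. For Friedkin–Johnsen (FJ) dynamics, two initial ratings per user give the same bound for every value of the parameter $m$.
2. We prove that the order $n/m^2$ is optimal in the worst case up to time $\exp(cn/m^2)$, provided $n\gtrsim m^2\log m$.
3. We show that $O(n/m^4)$ is attainable in exponential time.

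Our algorithm differs from that of [1]. It shows occasional probes and, outside the FJ case, asks different users for ratings at different times. Our observability condition, Assumption 3, replaces [1, Assumption 3] and is not implied by it. It holds for both clicking behaviours studied in [1].

**Table I. Guarantees on the mean squared residual.**

| Result | Ratings per user | Time | Residual |
|---|---|---|---|
| [1, Cor. 1] | $m$ | asymptotic | floor containing $n^{3/2}\epsilon_g$ |
| Theorem 1 | $m$ | polynomial | $O(n/m^2)$ |
| Corollary 2 (FJ) | $2$ | polynomial | any prescribed level |
| Theorem 2 (every design, large $n$) | $m$ on average | up to $e^{cn/m^2}$ | $\Omega(n/m^2)$ |
| Theorem 3 | $m$ | $e^{O(n\log(nm))}$ | $O(n/m^4)$ |

### Outline

Section II states the problem. Section III presents the recommender and its guarantees. Section IV gives the lower bound and the exponential-time result, and Section V concludes. The longer proofs are in the Appendix.

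### Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathcal P=[-1,1]^n$. The Euclidean norm is $\|\cdot\|$, and $\Pi$ is the projection onto $\mathcal P$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the constants in Assumptions 1–3, the cost parameters and the gain $\eta$. They do not depend on $n$, $m$ or time.

**Lemma 1 (Dither).** Let $\xi\in\mathcal P$ have independent entries with density $\cos^2(\pi t/2)$, and set $S_j=\pi\tan(\pi\xi_j/2)$. For $p\in\mathcal P$ and $\mu\in(0,1]$, call $P=(1-\mu)p+\mu\xi\in\mathcal P$ a *dither* of $p$. Every $\psi\in C^1(\mathcal P)$ satisfies

- (a) $\mathbb E[\psi(P)S]=\mu\,\mathbb E\nabla\psi(P)$;
- (b) $\|\mathbb E\nabla\psi(P)\|\le\pi\sup|\psi|/\mu$;
- (c) $\operatorname{Var}\psi(P)\le\mu^2\sup\|\nabla\psi\|^2$.

*Proof.* The density vanishes at $\pm1$, so (a) follows by integration by parts. The variables $S_j/\pi$ are orthonormal, so (b) follows from (a) and Bessel's inequality. For (c), the Brascamp–Lieb inequality [12] gives $\operatorname{Var}\psi\le a^{-1}\mathbb E\|\nabla\psi\|^2$ for a density $e^{-V}$ on a convex set with $\nabla^2V\succeq aI$. The law of $\xi$ has $a=\pi^2/2$. ∎

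## II. Problem Setup

### A. Social Network Modelling

As in [1], the opinions $x^k\in\mathcal P$ respond to the recommended positions $p^k\in\mathcal P$ through

$$x^{k+1}=f(x^k,p^k,d),\tag{1}$$

where $d$ is a constant external influence that we drop from the notation. Given the past and $p^k$, the clicks $c_i^k$, $i\in[n]$, are independent Bernoulli variables with means $g_i(p_i^k,x_i^k)$.

**Assumption 1 (Well-posedness).** The set $\mathcal P$ is forward invariant. There is an $L$-Lipschitz map $h\in C^1(\mathcal P,\mathcal P)$ such that every constant input $p$ gives $\|x^k-h(p)\|\le C_0\rho^k\|x^0-h(p)\|$, with $\rho\in(0,1)$. □

**Example 1 (Extended FJ model [1]).** Let $x^{k+1}=(I-\Gamma_p-\Gamma_d)Ax^k+\Gamma_pp^k+\Gamma_dd$. Here $A$ is row-stochastic, and $\Gamma_p,\Gamma_d$ are positive diagonal matrices with $\Gamma_p+\Gamma_d\preceq I$. Then $h$ is affine, and a Neumann series shows that its Jacobian is entrywise non-negative. △

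Let $\gamma\ge0$ and $s(x)=\operatorname{dist}(x,[\epsilon_1,\epsilon_2])^2$. The steady-state cost of [1] is

$$F(p)=F^{\rm ctr}(p)+\gamma\sum_i s(h_i(p)),\qquad F^{\rm ctr}(p)=-\sum_i g_i(p_i,h_i(p)).\tag{2}$$

**Assumption 2 (Smoothness).** Each $g_i$ is $C^1$ and $M$-Lipschitz, and $\partial_xg_i$ is $M$-Lipschitz in $x$. The gradient $\nabla F$ is $L'$-Lipschitz. □

The Lipschitz continuity of $\nabla F$ is also used in [1, Thm. 2].

**Assumption 3 (Observability).** For each user there is a known, finitely supported distribution of pairs $(q_i,\omega_i)\in[-1,1]\times\{\pm1\}$ such that the *signature*

$$r_i(x)=\mathbb E\big[\omega_i(2g_i(q_i,x)-1)\big]$$

satisfies $|r_i'|\ge\kappa>0$ on $[-1,1]$. □

**Example 2 (Confirmation bias).** If $q_i=\omega_i$ is a fair sign, then $r_i(x)=g_i(1,x)-g_i(-1,x)$. The two behaviours in [1] are $g_i=\frac12+\frac12px$ and $g_i=\frac12+\frac12e^{-4(x-p)^2}$. The first gives $r_i'=1$. The second gives

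$$r_i'(x)=4(1-x)e^{-4(1-x)^2}+4(1+x)e^{-4(1+x)^2}>0,$$

although with a small minimum. The same probe therefore serves both kinds of user. △

### B. Problem Formulation

A *rating* of user $i$ at time $k$ reveals $x_i^k$, as in the training phase of [1]. Fix a gain $\eta\in(0,1/(2L')]$. Performance is measured by the fixed-point residual

$$\mathcal G(p)=\frac1\eta\big(p-\Pi[p-\eta\nabla F(p)]\big).$$

The assumptions give $|F|\le Cn$ and $\|\mathcal G\|\le\|\nabla F\|\le C\sqrt n$.

**Problem 1.** Make $\|\mathcal G(p^k)\|^2$ as small as possible using the clicks and at most $m$ ratings per user. The maps $f,h,g_i,r_i$ are unknown. The constants in the assumptions are known.

## III. Recommender System Design

Set $z_i(p)=r_i(h_i(p))\in[-1,1]$. The map $z$ is $C^1$ and $2ML$-Lipschitz. Let $u_i=\gamma\,s\circ r_i^{-1}$, extended to $[-1,1]$ by its tangent lines. Then

$$F(p)=F^{\rm ctr}(p)+\sum_iu_i(z_i(p)).\tag{3}$$

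By Assumptions 2 and 3, each $u_i$ lies in the class

$$\mathcal U=\{u\in C^1[-1,1]:\ |u|,\ |u'|,\ \operatorname{Lip}(u')\le\Lambda\}$$

for a known constant $\Lambda$. Clicks determine $F^{\rm ctr}$ and $z$, so ratings are needed only for the univariate functions $u_i$.

The design has three levels. For $m\ge8$, its parameters are

$$\mu=1/m,\qquad\delta=\mu^2/\sqrt n,\qquad\sigma=\mu\delta.$$

### A. Level I: Probing

A *cycle* at $P\in\mathcal P$ lasts $\tau$ steps. The first $\tau-1$ steps show $P$. The last step shows the probes $q_i$, with all pairs $(q_i,\omega_i)$ drawn independently. A probe affects opinions only after its click has been drawn. Hence, at the last two steps, the opinions are within

$$\epsilon_\tau=2C_0\sqrt n\,\rho^{\tau-2}$$

of $h(P)$. We require

$$4(1+M)n^2m^6\epsilon_\tau\le1,\tag{4}$$

which holds once $\tau\ge C\log(nm)$.

A *measurement* at $P$ consists of $T$ cycles. It returns the averages $Y_i$ of the clicks at step $\tau-1$, and the averages $Z_i$ of $\omega_i(2c_i-1)$ at step $\tau$. We call it *ideal* if these clicks are drawn at the opinions $h(P)$. A rating *at $P$* is taken at the last step of a cycle, so it is within $\epsilon_\tau$ of $h_i(P)$.

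**Lemma 2 (Measurement error).** Conditionally on the past:

- (i) for $a\ge4M\epsilon_\tau$, each of $|Y_i-g_i(P_i,h_i(P))|$ and $|Z_i-z_i(P)|$ exceeds $a$ with probability at most $2e^{-Ta^2/8}$;
- (ii) the measurement can be coupled to an ideal one so that they differ with probability at most $2nTM\epsilon_\tau$.

*Proof.* The conditional mean of each recorded click is within $M\epsilon_\tau$ of its ideal value. This shifts each average by at most $a/2$, and (i) follows from the Azuma–Hoeffding inequality. For (ii), generate the $2nT$ real and ideal clicks from common uniform variables. ∎

### B. Level II: Calibration on Demand

The recommender keeps a nominal position $\bar p^l$, updated at triggers $l=0,1,\dots$. For each user it stores a set $\mathcal K_i\subset[-1,1]$ of *knots*, each paired with a rating. Let $D_i(t)$ be the distance from $t$ to the second nearest knot, with $D_i\equiv2$ if there are fewer than two knots. This function is 1-Lipschitz.

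In trigger period $l$, the recommender draws a fresh dither $P$ of $\bar p^l$ and measures it with

$$T_l=\big\lceil8\sigma^{-2}\log\big(4nm^2(l+1)^2\big)\big\rceil$$

cycles. In one further cycle it asks user $i$ for a rating at $P$ if and only if

$$\operatorname{dist}(Z_i,\mathcal K_i)\ge\delta\quad\text{and}\quad D_i(Z_i)>8\mu,\tag{5}$$

where the distance to the empty set is infinite. In that case we set $\Delta_{i,l}=D_i(Z_i)$ and then add $Z_i$ to $\mathcal K_i$. Otherwise $\Delta_{i,l}=0$.

The estimate $\hat u_i\in\mathcal U$ minimizes, up to an additive $\sigma$, the largest misfit $|\hat u_i(t)-\gamma s(x)|$ over the stored pairs $(t,x)$. We write $e_i=\hat u_i-u_i$.

A calibration is *accurate* if $\|Z-z(P)\|_\infty\le\sigma$. By Lemma 2(i) and a union bound, all calibrations in the infinite run are accurate with probability at least $1-\mu^2$.

**Lemma 3 (Calibration error).** On every run, each user gives at most $m$ ratings and $\sum_l\Delta_{i,l}^2\le32$. If all calibrations so far were accurate, then

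$$|e_i'(t)|\le C(\mu+D_i(t))\qquad\text{for all }t\in[-1,1].\tag{6}$$

*Proof.* See Appendix A. ∎

### C. Level III: Gradient Estimation & Optimization

We use a randomized two-point estimator, in the manner of [7], [8]. Draw independent dithers $P,P'$ of $\bar p^l$, and let $S$ be the vector associated with $P$ in Lemma 1. Measure each dither with $m^2$ cycles. Form $W=\sum_i(\hat u_i(Z_i)-Y_i)$ at $P$, and likewise $W'$ at $P'$.

Let $\hat\Phi^l$ be the average of $(W-W')S/\mu$ over $nm^2$ repetitions. The update is

$$\bar p^{l+1}=\Pi[\bar p^l-\eta\hat\Phi^l].\tag{7}$$

> **Algorithm 1.** Start with $\bar p^0=0$, $\mathcal K_i=\emptyset$ and $\hat u_i=0$. For $l=0,1,\dots$:
> 1. Compute $\hat\Phi^l$ with the current $\hat u_i$.
> 2. Calibrate at a fresh dither of $\bar p^l$, request ratings by (5), and refit the $\hat u_i$.
> 3. Update the nominal position by (7).

The gradient estimate can be poor in a single period, when opinions enter an uncalibrated range. Its cumulative error is nevertheless small.

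**Lemma 4 (Gradient estimation error).** For every $J\ge1$,

$$\sum_{l<J}\mathbb E\min\big\{\|\hat\Phi^l-\nabla F(\bar p^l)\|^2,\,n\big\}\le Cn(1+J\mu^2).$$

*Proof.* See Appendix B. ∎

### D. Closed-loop Convergence Guarantees

**Theorem 1 (Closed-loop convergence).** Let Assumptions 1–3 and (4) hold, and let $m\ge8$. From any initial opinions, Algorithm 1 requests at most $m$ ratings per user over its entire run. For all $J\ge1$,

$$\frac1J\sum_{l<J}\mathbb E\|\mathcal G(\bar p^l)\|^2\le Cn\Big(\frac1J+\frac1{m^2}\Big).\tag{8}$$

The first $J$ periods take at most $CJ\tau nm^6\log(nmJ)$ time steps. If exactly $J\ge1$ periods are complete at time $k$, then the positions actually shown, probes included, satisfy

$$\frac1k\sum_{t<k}\mathbb E\Big[\|\mathcal G(p^t)\|^2+\|x^t-h(p^t)\|^2\Big]\le Cn\Big(\frac1J+\frac1{m^2}+\frac1\tau\Big).\tag{9}$$

*Proof.* See Appendix C. ∎

Inequality (8) is the counterpart of [1, Thm. 2], with the whole floor expressed through the rating budget. For $\tau\ge m^2$, inequality (9) gives the same floor over all time steps and also controls the distance from steady state.

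**Corollary 1 (Finite training and exact convergence).** Let Assumptions 1–3 hold.

- (i) The $m\ge8$ ratings per user can be confined to an initial phase of $Cnm^8\log^2(nm)$ steps, after which $\mathbb E\|\mathcal G(p^k)\|^2\le Cn/m^2$ at every time $k$.
- (ii) With $O(k^{1/10})$ ratings per user up to time $k$, the left side of (9) can be made to converge to zero.

*Proof.* For (i), use the least $\tau$ satisfying (4), run $m^2$ periods, and then hold a uniformly chosen $\bar p^l$ with $l<m^2$.

For (ii), restart the algorithm with $m=8,16,32,\dots$. Each run has $m^2$ periods and uses the least $\tau\ge m^2$ satisfying (4). It lasts at least $m^{10}$ steps and has average error at most $Cn/m^2$ by (9). The lengths of consecutive runs have a bounded ratio, which gives both claims. ∎

**Corollary 2 (Two ratings for FJ dynamics).** Let Assumptions 1–3 hold for the model of Example 1. For every $m\ge8$, the bounds (8) and (9) can be attained with two ratings per user. Both are collected in an initial phase of length polynomial in $n$, $m$ and $\tau$. Time is counted from the end of that phase, after which only clicks are used.

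*Proof.* See Appendix D. ∎

## IV. Limits of the Rating Budget

### A. Optimality over Polynomial Horizons

A recommender could spend its ratings only near promising positions, or concentrate them on a few users. In the worst case, neither strategy improves the order of the floor.

**Theorem 2 (Lower bound).** Let $\gamma>0$, and suppose $s$ is not identically zero on $[-1,1]$. There are values of the constants in Assumptions 1–3, and $C,c>0$, with the following property. Let $m\ge1$ and $n\ge Cm^2\log(2m)$. For every adaptive randomized recommender that requests at most $mn$ ratings in total, there is a network satisfying the assumptions with these constants on which, with probability at least $1/2$,

$$\|\mathcal G(p^k)\|^2\ge\frac{cn}{m^2}\qquad\text{for all }k\le\exp(cn/m^2).$$

*Proof.* See Appendix E. ∎

Taking $n=m^3$ shows that no design has a guarantee of the form $Cnm^{-a}+\mathrm{poly}(n,m)\,k^{-b}$ with $a>2$ and $b>0$. The hard networks are nonlinear, in agreement with Corollary 2.

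### B. Exponential Horizons

The restriction on time in Theorem 2 cannot be removed.

**Theorem 3 (Exhaustive search).** Let Assumptions 1–3 hold and $m\ge8$. There is a recommender that requests at most $m$ ratings per user and, after at most $\exp(Cn\log(nm))$ steps, holds a constant position $\hat p$ with

$$\mathbb E\|\mathcal G(\hat p)\|^2\le Cn/m^4.$$

*Proof.* See Appendix F. ∎

## V. Conclusion

Under Assumptions 1–3 and for large networks, the best worst-case squared residual achievable in polynomial time with $m$ exact ratings per user has order $n/m^2$. Exponential time lowers it to $O(n/m^4)$, and FJ dynamics need only two ratings per user for any prescribed accuracy.

We do not know whether the exponent 4 is optimal. The trigger periods of Algorithm 1 are long, and we make no claim that their length is optimal or practical. Noisy ratings and time-varying external influence remain to be studied.

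## Appendix

### A. Proof of Lemma 3

The first part is a packing argument familiar from nearest-neighbour prediction [13]. Fix $a\in(0,2]$. An interval of length $a$ contains at most two knots inserted with $\Delta_{i,l}>a$, since a third would have had $D_i\le a$ when it was inserted. Hence

$$\#\{l:\Delta_{i,l}>a\}\le2\lceil2/a\rceil\le8/a.$$

Taking $a=8\mu$ bounds the number of ratings by $m$. Integration gives $\sum_l\Delta_{i,l}^2\le\int_0^22a\,(8/a)\,da=32$.

Now suppose the calibrations were accurate. Every stored pair $(t,x)$ comes from some $P$ with $|t-z_i(P)|\le\sigma$ and $|x-h_i(P)|\le C\sigma$. Thus $u_i$ has misfit at most $C\sigma$, and so does $\hat u_i$. It follows that $|e_i|\le C\sigma$ at the knots.

The two knots nearest to a point $t$ are at least $\delta$ apart. By the mean value theorem, $|e_i'|\le C\sigma/\delta=C\mu$ at some point between them. That point is within $D_i(t)$ of $t$, and $e_i'$ is $2\Lambda$-Lipschitz, which proves (6). With fewer than two knots, (6) follows from $|e_i'|\le2\Lambda$. ∎

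### B. Proof of Lemma 4

Condition on the history before period $l$, and write $\mathbb E_l$ for the conditional expectation. Step 1 of Algorithm 1 uses $2nm^4$ cycles. By Lemma 2(ii) and (4), replacing its measurements by ideal ones changes the $l$-th summand by at most $n\mu^2$. We make this replacement.

*Step 1: click noise.* Put $T=m^2$, and let $X_1,\dots,X_T$ be independent signs with mean $t$. Define the Bernstein polynomial $\tilde u_i(t)=\mathbb E\,\hat u_i\big(\frac1T\sum_jX_j\big)$. Differentiation gives

$$\tilde u_i'(t)=\mathbb E\,\hat u_i'\Big(\frac{X_1+\dots+X_{T-1}+U}{T}\Big),$$

where $U$ is independent and uniform on $[-1,1]$. The argument differs from $t$ by at most $T^{-1/2}+2/T\le3\mu$ in mean absolute value. Hence $|\tilde u_i'-\hat u_i'|\le3\Lambda\mu$.

Given $P$, the variable $W$ has mean $\tilde F(P)=F^{\rm ctr}(P)+\sum_i\tilde u_i(z_i(P))$. Its summands are independent, so its variance is at most $Cn\mu^2$.

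*Step 2: variance.* We have $\|\nabla\tilde F\|\le C\sqrt n$. Lemma 1(c) gives $\operatorname{Var}\tilde F(P)\le Cn\mu^2$. Replacing $\xi_j$ by an independent copy changes $\tilde F(P)$ by at most $C\mu\sqrt n$. Therefore

$$\mathbb E_l[(W-W')^2\mid\xi_j]\le Cn\mu^2.$$

Multiply by $S_j^2/\mu^2$, take expectations and sum over $j$. One repetition then has second moment at most $Cn^2$, so $\hat\Phi^l$ has total variance at most $Cn\mu^2$.

*Step 3: bias.* Since $S$ is centred and independent of $W'$, Lemma 1(a) gives $\mathbb E_l\hat\Phi^l=\mathbb E_l\nabla\tilde F(P)$. We combine (3), Step 1, the Lipschitz continuity of $z$ and $\nabla F$, and $\|P-\bar p^l\|\le2\mu\sqrt n$. This yields

$$\|\mathbb E_l\hat\Phi^l-\nabla F(\bar p^l)\|\le C\mu\sqrt n+\|b_l\|,\qquad b_l=\mathbb E_l\nabla\Big[\sum_ie_i\circ z_i\Big](P).$$

It remains to prove $\sum_{l<J}\mathbb E\|b_l\|^2\le Cn(1+J\mu^2)$. Let $\Omega_l$ be the event that all calibrations before period $l$ were accurate. Its complement has probability at most $\mu^2$, and $\|b_l\|^2\le Cn$ always holds.

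On $\Omega_l$, choose a continuous cutoff $\chi_i$ with values in $[0,1]$. It equals 1 within $2\delta$ of $\mathcal K_i$ and 0 at distance at least $3\delta$. Put $a_i(t)=\int_{-1}^t\chi_ie_i'$.

We have $\sum_{t\in\mathcal K_i}D_i(t)\le4$. This is clear for at most one knot, and otherwise each gap between consecutive knots is counted at most twice. By (6) and $|\mathcal K_i|\le m$,

$$\sup|a_i|\le C\delta\sum_{t\in\mathcal K_i}\big(\mu+3\delta+D_i(t)\big)\le C\delta.$$

By Lemma 1(b), the contribution of $\sum_ia_i\circ z_i$ to $b_l$ has norm at most $Cn\delta/\mu=C\mu\sqrt n$. The remaining gradient is $\sum_i\lambda_i(P)\nabla z_i(P)$, where $\lambda_i=((1-\chi_i)e_i')\circ z_i$. Since $z$ is Lipschitz,

$$\|b_l\|^2\le Cn\mu^2+C\sum_i\mathbb E_l\lambda_i(P)^2\qquad\text{on }\Omega_l.$$

*Step 4: charging the bias to new knots.* The calibration dither of period $l$ has the same conditional law as $P$, so we evaluate the last expectation at that dither. Suppose $\Omega_{l+1}$ holds and $\lambda_i(P)\ne0$. Then $z_i(P)$ is more than $2\delta$ from the knots, so $Z_i$ passes the first test in (5). Either $D_i(Z_i)\le8\mu$, or $D_i(Z_i)=\Delta_{i,l}$. In both cases (6) gives

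$$\lambda_i(P)^2\le C(\mu^2+\Delta_{i,l}^2).$$

Outside $\Omega_{l+1}$ we use $|\lambda_i|\le2\Lambda$. Thus $\mathbb E\|b_l\|^2\le Cn\mu^2+C\sum_i\mathbb E\Delta_{i,l}^2$. Summing over $l$ and applying Lemma 3 completes the proof. ∎

### C. Proof of Theorem 1

We use a standard descent inequality. Let $p^+=\Pi[p-\eta(\nabla F(p)+v)]$. The projection inequality, smoothness and $L'\le1/(2\eta)$ give

$$F(p^+)-F(p)\le-\frac3{4\eta}\|p^+-p\|^2+\|v\|\,\|p^+-p\|\le-\frac1{2\eta}\|p^+-p\|^2+\eta\|v\|^2.$$

Since $\|\mathcal G(p)\|\le\|p^+-p\|/\eta+\|v\|$, we obtain

$$\|\mathcal G(p)\|^2\le\frac4\eta\big(F(p)-F(p^+)\big)+6\|v\|^2.\tag{10}$$

Both $\|\mathcal G\|^2$ and $|F|$ are at most $Cn$, so the last term can be replaced by $C\min\{\|v\|^2,n\}$. Summing along (7) and applying Lemma 4 proves (8). The rating budget is part of Lemma 3.

Period $l$ has $N_l=2nm^4+T_l+1$ cycles, which gives the time bound.

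For (9), note that $\mathcal G$ is $(2/\eta+L')$-Lipschitz. Every dither of $\bar p^l$ therefore satisfies $\|\mathcal G(P)\|^2\le2\|\mathcal G(\bar p^l)\|^2+Cn\mu^2$. In each cycle, the probe step and the geometrically decaying transient together add at most $Cn$. As $N_l$ is non-decreasing, the sum in (9) is at most

$$\tau N_J\sum_{l\le J}\big(2\,\mathbb E\|\mathcal G(\bar p^l)\|^2+Cn\mu^2+Cn/\tau\big).$$

Finally, $N_l$ has order $nm^6\log(nm(l+1))$, so $k\ge\tau\sum_{l<J}N_l\ge c\tau JN_J$. Dividing by $k$ and using (8) proves (9). ∎

### D. Proof of Corollary 2

Take ratings from all users at $-1_n$ and at $1_n$. Since $h$ is affine, interpolation gives $h_i(t1_n)$ within $\epsilon_\tau$ for every $t\in[-1,1]$. The slope in $t$ is at most 1. Since the Jacobian of $h$ is non-negative, these values cover $h_i(\mathcal P)$.

Measure $z(t1_n)$ on a grid of spacing at most $\sigma$. By Lemma 2(i), polynomially many cycles make all entries $\sigma$-accurate with probability at least $1-\mu^2$.

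Now run Algorithm 1. When it requests a rating with knot $Z_i$, select the grid point whose measured $i$-th signature is nearest to $Z_i$, and return the interpolated opinion there. If the measurements are accurate, the true signature of that grid point is within $(2M+4)\sigma$ of $z_i(P)$. By Assumption 3, the returned value is within $C\sigma$ of $h_i(P)$.

Appendix A uses no other property of the ratings. Including the accuracy of the grid in the events $\Omega_l$ changes only the constants. ∎

### E. Proof of Theorem 2

The notation in this subsection is local. The hard cost has $K$ stages. A clock $t$ selects a stage $j$, a register $q$ must then align with a hidden sign vector $v_j$, and alignment releases a memory variable $w_j$. Before alignment, only ratings carry information about $v_j$.

*Step 1: the cost.* Put

$$N=\lfloor n/3\rfloor,\qquad K=41m,\qquad N'=\lfloor N/K\rfloor,\qquad\epsilon=1/(8K).$$

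Then $KN/8>mn$ and $N'\ge N/(2K)$. Choose disjoint index sets $[N],I_0,I_1,\dots,I_K$ in $[n]$, with $|I_0|=N$ and $|I_j|=N'$ for $j\ge1$. Given signs $a_i$ and $v_{ji}$, define

$$q_i=\frac{p_i}\epsilon\ \ (i\in[N]),\qquad t=\frac1{\epsilon N}\sum_{i\in I_0}p_i,\qquad w_j=\frac1{\epsilon\sqrt{NN'}}\sum_{i\in I_j}a_ip_i.$$

With the norm $\|(t,w,q)\|_*^2=t^2+\|w\|^2+\|q\|^2/N$, this linear map of $p$ has norm $1/(\epsilon\sqrt N)$.

Fix a smooth non-decreasing $H$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define

$$\chi(y)=1-H(8|y|),\qquad B(y)=y\,\chi(y/2),\qquad\theta(y)=H(4y+\tfrac32),$$

$$\psi(y)=H(4y)-H(-4y),\qquad\Psi(y)=2+\tanh y.$$

Thus $B(y)=y$ for $|y|\le\frac14$, and $B(y)=0$ for $|y|\ge\frac12$. The function $\theta$ rises from 0 to 1 on $[-\frac18,\frac18]$. Set $\Gamma_0=1$ and, for $j\in[K]$ and $i\in[N]$,

$$\Gamma_j=H(w_j/2),\qquad\varrho_j=\frac1N\sum_iv_{ji}\psi(q_i),\qquad B_i(y)=\sum_jv_{ji}B(y-j),$$

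$$\beta_j(t)=\int_{-\infty}^t\big(\theta(y-j)-\theta(y-j-1)\big)\,dy\in[0,1].$$

Let $b=\sup|B'|$, $\alpha=1/(8b+8)$ and $A=1+2b/\alpha+3\sup|\chi'|$. The visible and hidden parts of the cost are

$$\begin{aligned}V={}&A\Big[\int_0^t(2\theta(y-1)-1)\,dy-2\sum_j\Gamma_j\beta_j(t)\Big]-\sum_j\int_0^{w_j}H(|y|)\,dy\\&-\sum_{j<K}\Gamma_{j+1}\Psi(w_j)-\sum_j\chi(t-j)\,\Gamma_{j-1}H(4\varrho_j)\Psi(w_j)+\frac{\|q\|^2}{2N},\\[4pt]U={}&-\frac1{\alpha N}\sum_i\big[B_i(t+\alpha q_i)-B_i(t)\big].\end{aligned}$$

We call the sum containing $\chi(t-j)$ the *release term*.

The Hessians of $V$ and $U$ are bounded in $\|\cdot\|_*$ by an absolute constant, for the following reasons.

- The second derivatives in $w$ form a tridiagonal matrix with bounded entries.
- Near any $t$, at most two of the $\beta_j$ are non-constant and at most one release summand is non-zero.
- Each $\varrho_j$ has bounded first and second derivatives in $\|\cdot\|_*$.
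- The second differential of $U$ is at most $\frac CN\sum_i(dt^2+dq_i^2)$ in modulus.

We also have $V(0)=0$ and $\nabla V(0)$ has norm $A$. Since $\|(t,w,q)\|_*\le\sqrt3/\epsilon$ on $\mathcal P$, it follows that $|V|\le C/\epsilon^2$ there, and that $V$ is $C/\epsilon$-Lipschitz in $\|\cdot\|_*$.

*Step 2: realization by a network.* Choose a short closed interval $I\subset(-1,1)$ on which $s$ is quadratic and $s'\ne0$. Choose a smooth $\phi:[-1,1]\to[-\frac14,\frac14]$ with non-vanishing derivative, such that $\phi-\gamma s$ is constant on $I$ and $\phi(I)=[-\nu,\nu]$.

Take smooth maps $y:\mathcal P\to[-\nu/2,\nu/2]$ and $e:\mathbb R\to\mathbb R$, with $e(0)=0$ and $|e'|\le\frac12$. They define a user through

$$h_i(p)=\phi^{-1}\big(y(p)+e(y(p))\big),\qquad g_i(p_i,x)=\tfrac12+(\mathrm{id}+e)^{-1}(\phi(x))\in[0,1].$$

At steady state this user clicks with probability $\frac12+y(p)$ and contributes $e(y(p))$ plus a constant to $F$.

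For a small constant $\lambda>0$, take the following users.

| Users | $y(p)$ | $e(y)$ |
|---|---|---|
| readers, one for each $i\in[N]$ | $\lambda\epsilon(t+\alpha q_i)$ | $-\lambda^2\epsilon^2B_i(y/(\lambda\epsilon))$ |
| references, one for each $i\in[N]$ | $\lambda\epsilon t$ | $\lambda^2\epsilon^2B_i(y/(\lambda\epsilon))$ |
| $N$ carriers | $2\alpha\lambda^2\epsilon^2V$ | $y/2$ |
| all others | $0$ | $0$ |

The constraints on $y$ and $e'$ hold for a $\lambda$ independent of $n$ and $m$. Let the dynamics be $x^{k+1}=h(p^k)$, with $x^0=\phi^{-1}(0)1_n$. Then

$$F=\text{const}+\alpha\lambda^2\epsilon^2N\,(V+U).\tag{11}$$

By Step 1, $\nabla F$ and the vector of all the maps $y$ are $C$-Lipschitz in $p$. Hence so is $h$. Each $e''$ is bounded, so each $g_i$ has bounded first and second derivatives. Moreover, $|\partial_xg_i|\ge\frac23\min|\phi'|$, so Assumption 3 holds with any fixed probe and $\omega_i=1$. Thus Assumptions 1–3 hold with constants independent of $n$, $m$ and the signs.

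*Step 3: if $w_K\le1$, then $\|\mathcal G(p)\|^2\ge c\epsilon^2N$.* We use two elementary facts.

- If $p_i$ can move by $\frac14$ in its descent direction, then $|\mathcal G_i|\ge\min\{|\partial_iF|,1/(4\eta)\}$.
- If numbers in $[-1,1]$ have mean at most $\frac12$, then at least one seventh of them are at most $\frac34$.

Let $c_0=\min_{[-2,2]}\Psi'\in(0,1)$.

*Case 1: some $j$ has $w_j\le4$ and $\partial_{w_j}V\le-c_0$.* The mean of $a_ip_i$ over $I_j$ is at most $4\epsilon\sqrt{2K}\le\frac12$. By (11), $a_i\partial_iF\le-c\epsilon\sqrt{N/N'}$ on $I_j$. The two facts prove the claim.

Assume from now on that Case 1 fails. Every term of $V$ is non-increasing in every $w_j$, and $|w_j|\ge2$ implies $\partial_{w_j}V\le-1$. So each $j$ has either $|w_j|<2$ and $\Gamma_j=0$, or $w_j>4$ and $\Gamma_j=1$. The term $-\Gamma_{j+1}\Psi(w_j)$ rules out $\Gamma_j=0$ together with $\Gamma_{j+1}=1$. Since $w_K\le1$, there is an $r\in[K]$ with $\Gamma_j=1$ for $j<r$ and $|w_j|<2$ for $j\ge r$.

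*Case 2: $|t-r|\ge\frac18$.* The $t$-derivative of the bracket in $V$ telescopes to $2\theta(t-r)-1=\operatorname{sign}(t-r)$. By the choice of $A$, the derivative $\partial_t(V+U)$ has this sign and modulus at least 1. Hence $|\partial_iF|\ge c\epsilon$ on $I_0$. The mean of the $p_i$ over $I_0$, signed in the descent direction, is at most $\epsilon K<\frac12$. The two facts again prove the claim.

*Case 3: $|t-r|<\frac18$.* We have $\varrho_r<\frac12$, since otherwise the release term would give Case 1 for $j=r$. As $\psi$ is odd, bounded by 1 and equal to 1 on $[\frac12,\infty)$, more than $N/4$ indices satisfy $v_{ri}q_i<\frac12$. The release term is non-increasing in $v_{ri}q_i$, so for these indices

$$Nv_{ri}\,\partial_{q_i}(V+U)\le v_{ri}q_i-v_{ri}B_i'(t+\alpha q_i)\le-\tfrac12.$$

To check the last inequality, suppose first that $|q_i|\le b+1$. Then $|t+\alpha q_i-r|\le\frac14$, so $B_i'(t+\alpha q_i)=v_{ri}$. Otherwise $v_{ri}q_i<-b-1$, while $|B_i'|\le b$.

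These indices therefore have $v_{ri}\partial_iF\le-c\epsilon$ and $v_{ri}p_i<\epsilon/2$. The first fact proves the claim.

*Step 4: the last stage is not reached.* Draw all signs independently and uniformly. The click probabilities of readers and references are functions of the previous position that do not involve the signs. A rating of reader or reference $i$ depends on at most one sign $v_{ji}$, and the previous position determines $j$. Call that sign *exposed*. The clicks and ratings of carriers depend on the signs only through $V$.

When $p^k$ is chosen, let $\ell$ be the least $j$ for which fewer than $N/8$ of the signs $v_{ji}$ are exposed. It exists because $KN/8>mn$, and it is non-decreasing in $k$. Let $V_\ell$ be $V$ with $w_\ell,\dots,w_K$ and $\varrho_\ell$ replaced by zero. It depends only on the signs of stages $j<\ell$, and it also satisfies $|V_\ell|\le C/\epsilon^2$. Inspection of the terms shows that $V=V_\ell$ whenever

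$$|w_j|\le1\ \text{ for all }j\ge\ell,\qquad\varrho_\ell\le\tfrac14.\tag{12}$$

Consider an auxiliary run in which the carriers respond to $p^k$ through $V_\ell$ instead of $V$. Fix the recommender's random seed and the uniform variables that generate the clicks. Reveal each sign when it is exposed or when $\ell$ passes its stage. Then $p^k$ is determined by the revealed signs, and the others remain independent and uniform. Hoeffding's inequality gives, conditionally on the revealed signs,

$$\Pr(|w_j|>1)\le2e^{-\epsilon^2N/2}\quad(j\ge\ell),\qquad\Pr(\varrho_\ell>\tfrac14)\le e^{-N/128}.$$

The second bound uses that the exposed signs contribute less than $\frac18$ to $\varrho_\ell$.

Thus (12) holds at all times up to $k$, except with probability $(k+1)(2K+1)e^{-\epsilon^2N/2}$. This is at most $\frac12$ in the stated range of $n$ and $k$. When (12) holds throughout, the auxiliary and real runs coincide by induction, and Step 3 applies to every position shown. Averaging over the signs gives one fixed network with the claimed property. ∎

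### F. Proof of Theorem 3

We refine the calibration around successive centres, which are stabilized by accumulating quadratic penalties. Such penalties appear in the Borwein–Preiss variational principle [14] and in recursive regularization [15]. Multiscale grids for finding stationary points appear in [16].

Let $\epsilon=4^{-J}$, with $J$ chosen below. The notation

$$\sigma=\epsilon^2,\qquad\lambda_j=\epsilon2^j,\qquad R_j=8^{-j/2},\qquad\Delta_j=\lambda_jR_j^2=\epsilon4^{-j}$$

is local to this subsection. Take the least $\tau$ with $(4M+1)\epsilon_\tau\le\sigma$.

*Step 1: exhaustive measurement.* Let $\mathcal N\subset\mathcal P$ be a Euclidean $\sigma$-net with at most $(C\sqrt n/\sigma)^n$ points. By Lemma 2(i), we can measure all its points so that every $Y_i(p)$ and $Z_i(p)$ is $\sigma$-accurate with probability at least $1-\epsilon^2$. Failure contributes at most $Cn\epsilon^2$ to the expected squared residual, so we assume success.

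*Step 2: a model around a centre $p_j\in\mathcal N$.* For user $i$, cut $[-1,1]$ into cells at the points

$$Z_i(p_j)\pm R_j\big((1+\sqrt{\lambda_j})^r-1\big),\qquad r=0,1,\dots$$

There are at most $C(j+1)\lambda_j^{-1/2}$ cells. The cell containing $t$ has length at most $\sqrt{\lambda_j}\,(R_j+|t-Z_i(p_j)|)$.

In each cell that meets $Z_i(\mathcal N)$, take ratings at net points attaining the smallest and the largest value of $Z_i$ in that cell. Let $\hat u_i$ interpolate the resulting values of $\gamma s$ linearly. At the measured signatures in a cell of length $a$, its error is at most $C(\sigma+a^2)$.

Put $\hat F_j=\sum_i(\hat u_i(Z_i)-Y_i)$. Since $z$ is Lipschitz and $\sigma\le\Delta_j$ for $j\le J$, there is a known constant $C_1$ with

$$|\hat F_j(p)-F(p)|\le b_j+d_j(p)\quad\text{on }\mathcal N,\qquad b_j=C_1n\Delta_j,\quad d_j(p)=C_1\lambda_j\|p-p_j\|^2.\tag{13}$$

*Step 3: iteration.* Build one model with $j=0$ around an arbitrary centre, and let $p_0$ minimize it on $\mathcal N$. Set $Q_0=0$. For $j=0,\dots,J-1$, build $\hat F_j$ around $p_j$ and set

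$$Q_{j+1}=Q_j+17d_j,\qquad p_{j+1}\in\arg\min_{\mathcal N}\,(\hat F_j+Q_{j+1}).$$

Write $F_j=F+Q_j$ and $G_j=F_j(p_j)-\min_{\mathcal N}F_j$. By (13), $G_0\le10b_0$.

Let $p^*$ minimize $F_{j+1}$ on $\mathcal N$. Comparing $p^*$ with $p_j$ gives $17d_j(p^*)\le G_j$. Comparing $p_{j+1}$ with $p_j$ through (13) gives $16d_j(p_{j+1})\le G_j+2b_j$. Comparing $p_{j+1}$ with $p^*$ then gives

$$G_{j+1}\le2b_j+d_j(p_{j+1})+d_j(p^*)\le G_j/8+3b_j.$$

Since $b_{j+1}=b_j/4$, induction yields $G_j\le24b_j$. Consequently $\|p_{j+1}-p_j\|\le\sqrt{2n}\,R_j$.

*Step 4: the residual at $\hat p=p_J$.* We have $\|\hat p-p_j\|\le C\sqrt n\,R_j$, so

$$\|\nabla Q_J(\hat p)\|\le C\sqrt n\sum_j\lambda_jR_j\le C\sqrt n\,\epsilon.$$

The Hessian of $Q_J$ has norm at most $C\sqrt\epsilon$. The function $F_J$ is $C\sqrt n$-Lipschitz, so the net property and $G_J\le24b_J$ give $F_J(\hat p)-\min_{\mathcal P}F_J\le Cn\epsilon^2$.

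Apply (10) with $v=0$, so that $p^+=\hat p-\eta\mathcal G(\hat p)$. We obtain

$$\begin{aligned}\frac\eta4\|\mathcal G(\hat p)\|^2&\le Cn\epsilon^2+Q_J(p^+)-Q_J(\hat p)\\&\le Cn\epsilon^2+C\sqrt n\,\epsilon\,\|\mathcal G(\hat p)\|+C\sqrt\epsilon\,\|\mathcal G(\hat p)\|^2.\end{aligned}$$

For $\epsilon$ below a constant, this implies $\|\mathcal G(\hat p)\|^2\le Cn\epsilon^2$.

*Step 5: the budget.* On every run, each user gives at most

$$C\epsilon^{-1/2}\sum_{j\ge0}(j+1)2^{-j/2}\le C_22^J$$

ratings. Choose the largest $J$ with $C_22^J\le m$. Then $\epsilon$ has order $m^{-2}$, and the size of $\mathcal N$ gives the time bound. If $m$ is below a constant, the claim already follows from $\|\mathcal G\|^2\le Cn$. ∎
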